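\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Maximal Error of Spectral Bisection\\ of Vertex-Transitive and Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral bisection can be far from optimal even when the best vector in the Fiedler eigenspace is used. We determine the worst case of this error, as a fraction of the number of edges, for connected vertex-transitive graphs of even order. The error is always less than one third of the edges. The constant is sharp: for each $d\ge3$ we construct a Cayley graph of degree $d$ in which every spectral bisection cuts exactly one third of the edges, while an optimal bisection cuts at most a fraction $1/d$. For connected regular graphs of even order the corresponding constant is $1$. However, after the optimal diagonal correction of Donath--Hoffman and Boppana, the best eigenvector of such a graph cuts at most one third of the edges plus $36$ times the optimum. The fraction one third is again sharp.
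\end{abstract}

\noindent\textbf{AMS Subject Classification:} 05C50, 05C25

\section{Introduction and preliminaries}

To bisect a graph is to split its vertices into two sets of the same size, and the aim is to do so while cutting few edges. The problem is NP-hard \cite{GJS}, and it arises in load balancing, sparse matrix ordering and circuit layout \cite{survey}. A standard heuristic, spectral bisection, splits an eigenvector of the second smallest Laplacian eigenvalue at its median \cite{PSL}. Urschel and Zikatanov \cite{UZ} showed that its error can be quadratic in the order of the graph, even if the best such eigenvector is selected. In their examples the eigenvector nearly vanishes on half of the vertices. One might therefore hope to remove the error by assuming that all vertices are alike, or by correcting the matrix so that they all carry the same weight. We show that both remedies help, and that both stop at one third of the edges. For connected vertex-transitive graphs of even order, the error of the best eigenvector is less than one third of the edges, and no smaller fraction will do (Theorem~\ref{thm:vt}). For connected regular graphs of even order, the corrected method obeys the same bound up to a constant multiple of the optimal cut (Theorem~\ref{thm:reg}).

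We first fix notation. Throughout, $G=(V,E)$ is a simple, connected, undirected graph of even order $n\ge4$. Its Laplacian $L$ is the symmetric matrix with
\[
\ip{Lx}{x}=\sum_{\{i,j\}\in E}(x_i-x_j)^2,\qquad x\in\R^n .
\]
The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and its kernel is spanned by the all-ones vector $\bone$. If $G$ is $d$-regular, then $\lambda_n\le2d$. A \emph{Fiedler vector} is any nonzero vector in the eigenspace of $\lambda_2$ \cite{Fiedler}. We put $i_+(x)=\{i\mid x_i>0\}$ and $i_-(x)=\{i\mid x_i<0\}$. A graph is \emph{vertex-transitive} if its automorphism group is transitive on $V$. It is a \emph{Cayley graph} if some group of automorphisms is transitive and has order $n$.

For $S\subset V$, let $F(S)$ be the number of edges between $S$ and $S^c$, so that
\[
F(S)=\tfrac14\ip{Ls}{s},\qquad s=\bone_S-\bone_{S^c}.
\]
The set $S$ is a \emph{bisection} if $|S|=n/2$. The least value of $F$ on a bisection is the \emph{bisection width} $\bw(G)$. Since $s\perp\bone$ for a bisection,
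\begin{equation}\label{eq:relax}
\bw(G)\ge n\lambda_2/4 .
\end{equation}
A \emph{median cut} of a nonzero vector $x$ is a bisection $S$ such that $x_i\ge x_j$ whenever $i\in S$ and $j\notin S$. It is unique unless there are ties at the median. A \emph{spectral bisection} is a median cut of a Fiedler vector. As in \cite{UZ}, we allow the method the best vector in the eigenspace, and define
\[
\err(G)=\min\{F(S)\mid S\text{ is a spectral bisection of }G\}-\bw(G).
\]
The treatment of ties does not affect our results. The lower bounds hold for every median cut of every eigenvector, and the upper bounds hold for every median cut of one suitably chosen eigenvector.

\section{Comparison: spectral and optimal bisection of vertex-transitive graphs}

The quality of spectral cuts has been examined in several settings. Spielman and Teng \cite{ST} proved that they have small cut ratio on planar graphs of bounded degree. Guattery and Miller \cite{GM} found graphs of bounded degree on which the median cut has an error linear in $n$. They also gave lower bounds for methods that use several eigenvectors, and Gunluk and Oliveira \cite{GO} recently obtained such bounds for the conductance of threshold cuts of a whole eigenbasis. The closest work is \cite{UZ}, where the maximal error over all connected graphs of order $n>48$ is shown to exceed $n^2/384$. The graphs used there in fact give $n^2/16-n/2$ when $4\mid n$, but they are not regular. For the maximum cut problem, the analogous question about the best hyperplane cut of an optimal vector solution was studied by Feige and Schechtman \cite{FS}. We know of no earlier sharp bound for the spectral bisection of vertex-transitive graphs.

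We start with the examples. Fix integers $m,t,r$ with
\begin{equation}\label{eq:param}
1\le t\le m,\qquad r\ge0,\qquad 3r+2\le2t,
\end{equation}
and put $a=m+t$. Let $H\subset\Z_{2m}$ consist of all $m$ even residues and $t$ of the odd ones, and let $R\subset\Z_{2m}$ consist of $r$ even residues. The graph $G(m,t,r)$ has vertex set $\Z_6\times\Z_{2m}$, divided into six classes $V_j=\{j\}\times\Z_{2m}$. It has three types of edges:
\[
\begin{array}{lll}
\text{(a)}&(j,l)\sim(j+1,l+h),& j\text{ even},\ h\in H,\\
\text{(b)}&(j,l)\sim(j+1,l),& j\text{ odd},\\
\text{(c)}&(j,l)\sim(j+2,l+h),& j\in\Z_6,\ h\in R.
\end{array}
\]
Its order is $n=12m$ and its degree is $a+1+2r$. The maps $(j,l)\mapsto(j_0+j,l_0+l)$ with $j_0$ even, together with the maps $(j,l)\mapsto(j_0-j,l_0-l)$ with $j_0$ odd, preserve each type of edge. They form a transitive group of order $n$, so $G(m,t,r)$ is a Cayley graph.

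Let $\mathcal W_0$ be the space of vectors that are constant on each class, and let $\mathcal W_1=\mathcal W_0^\perp$. Both spaces are invariant under $L$. Put $\omega=e^{2\pi\mathrm i/3}$ and $\alpha=\arg(a+\omega)\in(0,2\pi/3)$. Using $|a+\omega|=\sqrt{a^2-a+1}$, direct multiplication gives the six eigenvalues of $L$ on $\mathcal W_0$:
\begin{enumerate}
\item The eigenvalue $0$, with eigenvector $\bone$.
\item The eigenvalue $2(a+1)$, with the eigenvector equal to $(-1)^j$ on $V_j$.
\item The double eigenvalue $\lambda_-=a+1+3r-\sqrt{a^2-a+1}$. Its eigenspace is spanned by the real and imaginary parts of the vector $z$ equal to $z_j$ on $V_j$, where
\[
(z_0,\dots,z_5)=(1,\ e^{\mathrm i\alpha},\ \omega,\ \omega e^{\mathrm i\alpha},\ \omega^2,\ \omega^2e^{\mathrm i\alpha}).
\]
\item The double eigenvalue $\lambda_+=a+1+3r+\sqrt{a^2-a+1}$, with $(-1)^jz_j$ in place of $z_j$.
\end{enumerate}

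The idea is easiest to see when $t=1$ and $r=0$. Almost all edges then lie in the three clusters $V_0\cup V_1$, $V_2\cup V_3$ and $V_4\cup V_5$. A median cut has to split one cluster. The matchings (b) pull the two classes of that cluster slightly apart, so the split takes all of its edges. A cheap bisection exists, but it splits every class and is invisible in $\mathcal W_0$. The use of complete bipartite blocks joined by matchings, and of the two invariant subspaces, follows \cite{UZ}. Hiding a good cut in one factor of a product goes back to \cite{GM}.

\begin{lemma}\label{lem:fiedler}
Under \eqref{eq:param}, the graph $G(m,t,r)$ is connected, $\lambda_2=\lambda_-$, and the eigenspace of $\lambda_2$ is spanned by $\operatorname{Re}z$ and $\operatorname{Im}z$.
\end{lemma}

\begin{proof}
The edges of type (a) are obtained from three complete bipartite graphs by deleting an $(m-t)$-regular graph, with adjacency matrix $A'$, say. The adjacency matrix of the complete bipartite graphs vanishes on $\mathcal W_1$. Hence the Laplacian of the edges of type (a) acts on $\mathcal W_1$ as $aI+A'$. The other edges add a positive semidefinite form, so every eigenvalue of $L$ on $\mathcal W_1$ is at least $a-(m-t)=2t$. Since $a-\frac12<\sqrt{a^2-a+1}\le a$, we have
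\[
0<\lambda_-<3r+\tfrac32<2t<2(a+1).
\]
Also $\lambda_-<\lambda_+$. Thus $0$ is simple, and $\lambda_-$ comes next, with multiplicity two.
\end{proof}

\begin{lemma}\label{lem:cuts}
Under \eqref{eq:param}, every spectral bisection of $G(m,t,r)$ cuts exactly $2m(a+1+4r)$ edges, and the bisection width is at most $6mt$.
\end{lemma}

\begin{proof}
The points $z_0,\dots,z_5$ are distinct and lie on the unit circle in this cyclic order. By Lemma~\ref{lem:fiedler}, a Fiedler vector is obtained by evaluating a nonzero real linear functional at these points. Arrange the six values in decreasing order, and let $S$ be a median cut.

If the third and fourth values differ, then $S$ is the union of three consecutive classes. It cuts $2ma$ edges of type (a), $2m$ of type (b) and $8mr$ of type (c).

Suppose that the third and fourth values agree. A line meets the circle at most twice, so the line through the two tied points has two of the other points on each side. Hence, for some $j$, the tied classes are $V_j$ and $V_{j+3}$, and
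\[
P=V_{j+1}\cup V_{j+2}\subset S,\qquad Q=V_{j+4}\cup V_{j+5}\subset S^c.
\]
There are $4mr$ edges between $P$ and $Q$, and there are no edges inside $V_j\cup V_{j+3}$. Every tied vertex has $a'+r$ neighbors in $P$ and $a''+r$ in $Q$, where $(a',a'')$ is $(a,1)$ for even $j$ and $(1,a)$ for odd $j$. Exactly $2m$ tied vertices lie on each side. Therefore
\[
F(S)=4mr+2m(a'+r)+2m(a''+r)=2m(a+1+4r).
\]

Finally, the bisection $\{(j,l)\mid l\text{ even}\}$ cuts only the $6mt$ edges of type (a) with $h$ odd.
\end{proof}

We turn to the upper bound. A \emph{balanced representation} of $G$ is a family of unit vectors $v_i\in\R^k$, $i\in V$, with $\sum_iv_i=0$. We write $\theta_{ij}\in[0,\pi]$ for the angle between $v_i$ and $v_j$, and set
\[
\beta_{ij}=\tfrac14|v_i-v_j|^2=\sin^2\frac{\theta_{ij}}2,\qquad
\beta=\frac1{|E|}\sum_{\{i,j\}\in E}\beta_{ij}.
\]
Each $g\in\R^k$ defines a vector $x(g)\in\R^n$ with entries $\ip{g}{v_i}$. For almost every $g$ no entry is zero, and we then call $g$ \emph{generic}. For generic $g$, let $\ell_\pm(g)$ be the fraction of edges with both ends in $i_\pm(x(g))$, and put
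\[
\sigma(g)=1-\ell_+(g)-\ell_-(g),\qquad B(g)=\frac1n\sum_{i\in V}\sgn\ip{g}{v_i}.
\]
Thus $\sigma$ is the fraction of edges cut by the hyperplane $g^\perp$, and $B$ is the imbalance of that cut.

We use the random hyperplanes of Goemans and Williamson \cite{GW}. If $g$ is a standard Gaussian vector, then $g^\perp$ separates $v_i$ from $v_j$ with probability $\theta_{ij}/\pi$. Consequently,
\begin{equation}\label{eq:gauss}
\Ex\,\sigma=\frac1{|E|}\sum_{\{i,j\}\in E}\frac{\theta_{ij}}\pi,\qquad
\Ex B^2=\frac1{n^2}\sum_{i,l\in V}\Bigl(1-\frac{2\theta_{il}}\pi\Bigr)=\frac2{\pi n^2}\sum_{i,l\in V}\arcsin\ip{v_i}{v_l}.
\end{equation}
Rebalancing such a cut, and controlling the cost through $\Ex B^2$, is the approach of Frieze and Jerrum \cite{FJ} to maximum bisection. In a regular graph the cost has a simple form.

\begin{lemma}\label{lem:rebalance}
Let $G$ be regular, with a balanced representation, and let $g$ be generic. Then $\ell_+(g)-\ell_-(g)=B(g)$, and every median cut $S$ of $x(g)$ satisfies
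\[
\frac{F(S)}{|E|}\le1-2\min\{\ell_+(g),\ell_-(g)\}=\sigma(g)+|B(g)|.
\]
\end{lemma}

\begin{proof}
If the degree is $d$, a set $W$ spans $(d|W|-F(W))/2$ edges. Applied to $i_\pm(x(g))$, this gives the first assertion. It also shows that $S$ and $S^c$ span equally many edges. One of these two sets contains the smaller of the sets $i_\pm(x(g))$, so each spans at least $|E|\min\{\ell_+,\ell_-\}$ edges.
\end{proof}

Separate worst-case estimates for $\sigma$ and $B$ are not quite enough in dimension four. The next lemma couples them: the edges for which $\theta_{ij}/\pi$ most exceeds $\beta_{ij}$ contribute less to the imbalance.

\begin{lemma}\label{lem:arcsin}
Let $u,u'\in\R^k$ be unit vectors at angle $\theta$, with $c=\cos(\theta/2)\ge4/5$. Let $w$ be a random unit vector with $\Ex w=0$ and $\Ex\,ww^T=I/k$, where $k\ge4$. Then
\[
\Ex\,\frac{\arcsin\ip uw+\arcsin\ip{u'}w}2\le\frac D{1+4c^2},\qquad\text{where }D=\arcsin c-c^2.
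\]
\end{lemma}

\begin{proof}
Let $\psi$ and $\delta$ be the half-sum and the half-difference of the two arcsines, and put
\[
y=\tfrac12\ip{u+u'}w=\sin\psi\cos\delta .
\]
We have $\Ex y=0$ and $\Ex y^2=c^2/k\le c^2/4$. It is therefore enough to prove the pointwise bound
\begin{equation}\label{eq:majorant}
\psi-y\le D\Bigl(\frac{4y+1}{4c^2+1}\Bigr)^2.
\end{equation}
Note that $D>0$. If $\psi\le0$, then $y\ge\sin\psi\ge\psi$, and \eqref{eq:majorant} holds.

Let $\psi>0$. The angle between $u$ and $w$ is $\pi/2-\arcsin\ip uw$, so the triangle inequality on the sphere gives $|\delta|\le\theta/2$ and $\psi\le\pi/2-\theta/2=\arcsin c$. Hence $\sin\psi=c\rho$ for some $\rho\in(0,1]$, and $y\ge c^2\rho$. The Taylor series $\arcsin c=c+c^3/6+3c^5/40+\cdots$ has nonnegative coefficients, so
\[
\psi-y\le c\rho+(\arcsin c-c)\rho^3-c^2\rho=D\rho-(\arcsin c-c)(\rho-\rho^3).
\]
For $c\ge4/5$ the same series gives
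\[
\frac{3(\arcsin c-c)}c\ge\frac{c^2}2+\frac{9c^4}{40}>\frac25\ge2(1-c),
\]
which rearranges to $\arcsin c-c\ge2D/5$. Thus $\psi-y\le D(3\rho+2\rho^3)/5$. Now \eqref{eq:majorant} follows from
\[
\Bigl(\frac{4\rho+1}5\Bigr)^2-\frac{3\rho+2\rho^3}5=\frac{(1-\rho)(1-6\rho+10\rho^2)}{25}\ge0
\]
and
\[
\frac{4y+1}{4c^2+1}\ge\frac{4c^2\rho+1}{4c^2+1}\ge\frac{4\rho+1}5.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:high}
Let $G$ be regular, with a balanced representation in $\R^k$ such that $k\ge4$ and $\frac1n\sum_iv_iv_i^T=I/k$. Then there is a generic $g$ such that every median cut $S$ of $x(g)$ satisfies $F(S)<(\frac13+\beta)|E|$.
\end{lemma}

\begin{proof}
For an edge $\{i,j\}$ put
\[
M_{ij}=\frac1{\pi n}\sum_{l\in V}\bigl(\arcsin\ip{v_i}{v_l}+\arcsin\ip{v_j}{v_l}\bigr).
\]
By \eqref{eq:gauss} and regularity, $\Ex B^2$ is the average of $M_{ij}$ over the edges. We shall prove that every edge satisfies
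\begin{equation}\label{eq:edge}
\frac{\theta_{ij}}\pi-\beta_{ij}+\frac94M_{ij}<\frac29 .
\end{equation}
Since $|B|\le\frac19+\frac94B^2$, averaging \eqref{eq:edge} gives $\Ex(\sigma+|B|)<\frac13+\beta$, and Lemma~\ref{lem:rebalance} finishes the proof.

Let $c=\cos(\theta_{ij}/2)$. Then
\[
\frac{\theta_{ij}}\pi-\beta_{ij}=\gamma(c):=c^2-\frac2\pi\arcsin c .
\]
We apply Lemma~\ref{lem:arcsin} with $w=v_l$ for a uniformly random vertex $l$.

Suppose first that $c\le4/5$. Taking $u=u'=v_i$, and then $u=u'=v_j$, we obtain $M_{ij}\le(1-2/\pi)/5<0.073$. The derivative $\gamma'(c)$ has the sign of $c\sqrt{1-c^2}-1/\pi$, so on $[0,4/5]$ the function $\gamma$ first decreases and then increases. Since $\gamma(0)=0$ and $\gamma(4/5)=0.0496\ldots$, the left side of \eqref{eq:edge} is less than $0.05+0.165<2/9$.

Suppose next that $c\ge4/5$, and put $p=c^2$. Taking $u=v_i$ and $u'=v_j$, we obtain
\[
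\gamma(c)+\frac94M_{ij}\le\Bigl(1-\frac2\pi\Bigr)p-\frac{2D}\pi\cdot\frac{16p-5}{16p+4},\qquad D=\arcsin\sqrt p-p .
\]
The function $D$ is convex for $p\in[\frac12,1]$. At $p=0.9$ it has the value $\arctan3-0.9>0.349$ and the slope $2/3$. Hence $D\ge\frac23p-0.251$, and so $2D/\pi\ge0.424p-0.16$. Also $1-2/\pi<0.364$ and $2/9>0.222$. Thus \eqref{eq:edge} follows once we know that
\[
(0.424p-0.16)(16p-5)-(0.364p-0.222)(16p+4)=0.96p^2-2.584p+1.688
\]
is positive. This quadratic decreases on $[0,1]$ and equals $0.064$ at $p=1$.
\end{proof}

In dimension at most three we choose the eigenvector by symmetry. The following criterion is sufficient.

\begin{lemma}\label{lem:flat}
Let $G$ be regular, and let $x$ be a Fiedler vector such that $-x$ is a rearrangement of $x$ and $\bigl(\sum_i|x_i|\bigr)^2\ge\frac23n\sum_ix_i^2$. Then every median cut $S$ of $x$ satisfies $F(S)<|E|/3+n\lambda_2/4$.
\end{lemma}

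\begin{proof}
At most $n/2$ entries of $x$ are positive, and at most $n/2$ are negative. So $x\ge0$ on $S$ and $x\le0$ on $S^c$, and the vector $s=\bone_S-\bone_{S^c}$ has $\ip sx=\sum_i|x_i|$. The component $w$ of $s$ orthogonal to $x$ therefore satisfies $|w|^2\le n/3$. If $d$ is the degree, then $(L-\lambda_2I)x=0$ gives
\[
4F(S)-n\lambda_2=\ip{(L-\lambda_2I)w}w\le(2d-\lambda_2)\frac n3<\frac43|E|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:low}
Let $\Gamma$ be a finite subgroup of $O(k)$, $k\le3$, acting irreducibly on $\R^k$. Let $v$ be uniformly distributed on a $\Gamma$-orbit of unit vectors, with $\Ex v=0$. Then there is a unit vector $g$ such that $\ip gv$ is symmetrically distributed about zero and $(\Ex|\ip gv|)^2\ge2/(3k)$.
\end{lemma}

\begin{proof}
The symmetry holds whenever some element of $\Gamma$ sends $g$ to $-g$. We use the classical list of finite subgroups of $O(2)$ and $O(3)$ \cite[Chapter~2]{GB}, and H\"older's inequality in the form
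\begin{equation}\label{eq:holder}
(\Ex|X|)^2\ge(\Ex X^2)^3/\Ex X^4 .
\end{equation}
The case $k=1$ is immediate.

Let $k=2$. Then $\Gamma$ is cyclic or dihedral, and its rotations form a group of order $q\ge3$. In both cases the orbit is symmetric about some line through the origin. Measure the polar angle $\varphi$ of $v$ from this line, and let $X=\sin\varphi$. Then $X$ is symmetric, $\Ex\cos2\varphi=0$, and
\[
\Ex X^2=\tfrac12,\qquad \Ex X^4=\tfrac38+\tfrac18\Ex\cos4\varphi .
\]
If $q\ne4$, then $\Ex\cos4\varphi=0$. If $q=4$, then $-I\in\Gamma$, so $X$ is symmetric for every choice of line. Turning the line by $\pi/4$ if necessary, we may then assume $\Ex\cos4\varphi\le0$. In either case \eqref{eq:holder} gives $(\Ex|X|)^2\ge1/3$.

Let $k=3$. Then $\Gamma$ is one of the seven polyhedral groups. In suitable coordinates, five of them consist of signed permutation matrices, and contain the cyclic permutations of the coordinates and the sign changes of any two coordinates. For these groups, let $p_1\ge p_2\ge p_3$ be the absolute values of the coordinates of $v$. They are constant on the orbit. The matrix $\diag(-1,-1,1)$ reverses both $g=(1,0,0)$ and $g'=(1,1,0)/\sqrt2$. Averaging over the sign changes and cyclic permutations gives
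\[
\Ex|\ip gv|=\frac{p_1+p_2+p_3}3,\qquad \Ex|\ip{g'}v|=\frac{2p_1+p_2}{3\sqrt2}.
\]
If $2p_1+p_2\ge2$, then $g'$ has the required property. Otherwise, squaring and using $\sum p_i^2=1$, we get
\[
4p_1p_2<3p_2^2+4p_3^2\le4p_2(p_2+p_3).
\]
Hence $p_1<p_2+p_3$, so each $p_i$ is at most the sum of the other two. It follows that $1=\sum p_i^2\le2\sum_{i<j}p_ip_j$. Thus $(p_1+p_2+p_3)^2\ge2$, and $g$ has the required property.

The remaining two groups contain the rotation group of the icosahedron. A homogeneous polynomial of even degree that is invariant under these rotations is invariant under the full icosahedral group, whose basic invariants have degrees $2$, $6$ and $10$ \cite[Chapter~7]{GB}. Hence $\Ex\ip\nu v^2$ and $\Ex\ip\nu v^4$ do not depend on the unit vector $\nu$, and they equal their spherical means $1/3$ and $1/5$. Let $\nu$ be the axis of a half-turn in $\Gamma$. This half-turn reverses every $g\perp\nu$. The variable $X=(1-\ip\nu v^2)^{1/2}$ has $\Ex X^2=2/3$ and $\Ex X^4=8/15$, so $(\Ex X)^2\ge5/9$ by \eqref{eq:holder}. The mean of $\Ex|\ip gv|$ over the unit vectors $g\perp\nu$ is $\frac2\pi\Ex X$. Some such $g$ therefore satisfies $(\Ex|\ip gv|)^2\ge20/(9\pi^2)>2/9$.
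\end{proof}

Lemmas~\ref{lem:cuts} and~\ref{lem:high}--\ref{lem:low} now give our first theorem.

\begin{theorem}\label{thm:vt}
Let $\mathcal T$ be the set of connected vertex-transitive graphs of even order $n\ge4$. Then
\[
\sup_{G\in\mathcal T}\frac{\err(G)}{|E|}=\frac13 .
\]
More precisely, the following statements hold.
\begin{enumerate}
\item Every $G\in\mathcal T$ has a Fiedler vector all of whose median cuts $S$ satisfy
\[
F(S)<\frac{|E|}3+\frac{n\lambda_2}4\le\frac{|E|}3+\bw(G).
\]
\item For every $d\ge3$ there is a Cayley graph $G\in\mathcal T$ of degree $d$ in which every spectral bisection cuts exactly $|E|/3$ edges, while $\bw(G)\le|E|/d$.
\item For every $n$ divisible by $12$ there is a Cayley graph $G\in\mathcal T$ of order $n$ with $\err(G)>\frac5{216}n^2-n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The automorphism group of $G$ acts orthogonally on the eigenspace of $\lambda_2$. Choose an irreducible real invariant subspace, of dimension $k$, and an orthogonal basis $f_1,\dots,f_k$ of it with $|f_l|^2=n/k$. Put $v_i=(f_1(i),\dots,f_k(i))^T$. The automorphisms permute the $v_i$ through a finite irreducible group $\Gamma\subset O(k)$. By transitivity, the $v_i$ run through one orbit of $\Gamma$, taking each value equally often. Since $\sum_i|v_i|^2=n$, they are unit vectors. Moreover,
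\[
\sum_iv_i=0,\qquad\frac1n\sum_iv_iv_i^T=\frac Ik,\qquad\beta|E|=\frac14\sum_{l=1}^k\ip{Lf_l}{f_l}=\frac{n\lambda_2}4 .
\]
For every $g\ne0$, the vector $x(g)$ is a Fiedler vector with $|x(g)|^2=n|g|^2/k$. If $k\ge4$, the first inequality in statement~1 is Lemma~\ref{lem:high}. If $k\le3$, it follows from Lemmas~\ref{lem:flat} and~\ref{lem:low}. The second inequality is \eqref{eq:relax}.

For statement~2, take $G(m,1,0)$ with $m=d-2$. It has degree $d$ and $6md$ edges. By Lemma~\ref{lem:cuts}, every spectral bisection cuts $2md$ edges, and $\bw(G)\le6m$. Statements 1 and 2 together give the value of the supremum.

For statement~3, take $G(m,m,r)$ with $n=12m$ and $r=\lfloor(2m-2)/3\rfloor\ge(2m-4)/3$. By Lemma~\ref{lem:cuts},
\[
\err(G)\ge2m(2m+1+4r)-6m^2\ge\frac{10m^2-26m}3>\frac5{216}n^2-n .\qedhere
\]
\end{proof}

On a regular graph the adjacency matrix and the normalized Laplacian have the same eigenspaces as $L$. The theorem therefore applies equally to the versions of spectral bisection that are based on these matrices.

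\section{Comparison: corrected spectral and optimal bisection of regular graphs}

We now ask what survives when the graph is only assumed to be regular. For the uncorrected method, no fraction below $1$ bounds the error. The example below is a regular version of the graph in \cite{UZ}, with its middle part repeated $q$ times.

\begin{lemma}\label{lem:regular}
For every $\varepsilon>0$ there is a connected regular graph of even order, with $\lambda_2$ simple, such that $\err(G)>(1-\varepsilon)|E|$.
\end{lemma}

\begin{proof}
Let $q$ be odd and $m\ge q+3$. The vertices are the triples $(\tau,j,l)$ with $\tau\in\{+,-\}$, $0\le j\le q$ and $1\le l\le m$. For all $j\ne j'$ and $l\ne l'$ we include the edges
\[
(\tau,j,l)\sim(\tau,j',l),\qquad(\tau,0,l)\sim(\tau,0,l'),\qquad(+,j,l)\sim(-,j,l')\quad(j\ge1).
\]
This graph is connected and $(m+q-1)$-regular, and $|E|=(q+1)m(m+q-1)$.

We split $\R^n$ into three invariant subspaces. On the vectors whose sum over $l$ vanishes for each $(\tau,j)$, the last two types of edges alone make every eigenvalue at least $m-2>q$. On the vectors independent of $l$ and even in $\tau$, the eigenvalues are those of the Laplacian $L(K_{q+1})$ of the complete graph, namely $0$ (once) and $q+1$. On the vectors independent of $l$ and odd in $\tau$, the Laplacian acts as
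\[
L(K_{q+1})+2(m-1)\diag(0,1,\dots,1).
\]
The least eigenvalue of this matrix is at most its first diagonal entry, which is $q$. By the Perron--Frobenius theorem, that eigenvalue is simple and has a positive eigenvector.

Hence $\lambda_2$ is simple, and the spectral bisection splits the vertices according to $\tau$. It cuts $qm(m-1)$ edges. Splitting the range of $j$ in half cuts only $m(q+1)^2/2$ edges. So $\err(G)/|E|\to q/(q+1)$ as $m\to\infty$, and we may take $q$ as large as we like.
\end{proof}

Donath and Hoffman \cite{DH} strengthened \eqref{eq:relax} by adding a diagonal matrix of trace zero to $L$, and Boppana \cite{Boppana} turned this into a bisection algorithm. For $u\perp\bone$ define
\[
\lambda(u)=\min_{x\perp\bone,\ x\ne0}\frac{\ip{(L+\diag u)x}x}{\ip xx}.
\]
The correction does not change the quadratic form on vectors with entries $\pm1$, so $\bw(G)\ge n\lambda(u)/4$. If $u\ne0$, its two smallest entries $u_i,u_j$ have a negative sum. Testing with $\bone_{\{i\}}-\bone_{\{j\}}$ shows that $\lambda(u)\to-\infty$ as $|u|\to\infty$, so $\lambda$ has a maximizer. Fix any maximizer $u^*$. The minimizing vectors for $\lambda(u^*)$, together with $0$, form a subspace $\mathcal E^*$. We call its nonzero elements \emph{corrected Fiedler vectors}. Boppana's algorithm returns a median cut of such a vector. It has mainly been analyzed on random and semirandom graphs; see \cite{Boppana,SL}.

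The next lemma is the known duality between this eigenvalue bound and a semidefinite program \cite{SL}. We include the short proof.

\begin{lemma}\label{lem:dual}
There is a balanced representation of $G$ such that $x(g)\in\mathcal E^*$ for all $g$, and $\beta|E|=n\lambda(u^*)/4\le\bw(G)$.
\end{lemma}

\begin{proof}
Let $K$ be the set of diagonals of positive semidefinite matrices with trace $n$ and range in $\mathcal E^*$. It is a compact convex subset of the hyperplane $\{y\mid\ip y\bone=n\}$. If $\bone\notin K$, there is an $h\perp\bone$ with $\ip hy>0$ for all $y\in K$. Then $\diag h$ is positive definite on $\mathcal E^*$. On $\bone^\perp$, the form $L+\diag u^*-\lambda(u^*)I$ is positive semidefinite with kernel $\mathcal E^*$. Adding $\varepsilon\diag h$ makes it positive definite for small $\varepsilon>0$, contrary to the choice of $u^*$.

So one of these matrices, $X$, has unit diagonal. Write it as the Gram matrix of unit vectors $v_i$. Each $x(g)$ lies in the range of $X$, and hence in $\mathcal E^*\subset\bone^\perp$. In particular $\sum_iv_i=0$. Finally,
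\[
4\beta|E|=\tr(LX)=\tr\bigl((L+\diag u^*)X\bigr)=n\lambda(u^*).\qedhere
\]
\end{proof}

This representation need not be isotropic or symmetric, so the arguments of the previous section do not apply. Instead we use three half-spaces that cover the representation, and show that they also contain most of the edges. The computation with three correlated directions is modeled on Kalai's Fourier-analytic proof of Arrow's theorem \cite{Kalai}.

We need two standard facts. The first is the inequality $\theta/\pi\ge0.878\sin^2(\theta/2)$ on $[0,\pi]$ \cite{GW}. For the second, let $f$ be square-integrable for the Gaussian measure, and let $W_j$ be the squared norm of the part of degree $j$ in its Hermite expansion. If $g$ and $g'$ are jointly Gaussian standard vectors with $\Ex\,g'g^T=\rho I$, then \cite[Chapter~11]{OD}
\begin{equation}\label{eq:hermite}
\Ex f(g)f(g')=\sum_{j\ge0}\rho^jW_j .
\end{equation}

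\begin{lemma}\label{lem:three}
Let $G$ be regular, with any balanced representation. Then there is a generic $g$ such that every median cut $S$ of $x(g)$ satisfies $F(S)\le(\frac13+36\beta)|E|$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:rebalance}, every generic $g$ satisfies
\begin{equation}\label{eq:contra}
\sigma(g)+|B(g)|>\tfrac13+36\beta,\qquad\text{that is,}\qquad\min\{\ell_+(g),\ell_-(g)\}<\tfrac13-18\beta .
\end{equation}
Let $f(g)=\sgn B(g)$ if $B(g)\ne0$, and $f(g)=\sgn\ip g{v_1}$ otherwise. On generic vectors $f$ is odd and takes the values $\pm1$. If $f(g)=1$, then $\ell_-(g)\le\ell_+(g)$, and so $\ell_-(g)<\frac13-18\beta$.

We first show that $f$ has a small linear part. Let $g$ be a standard Gaussian vector. Since $\theta/\pi\le\sin(\theta/2)$ on $[0,\pi]$, formula \eqref{eq:gauss} gives $\Ex\,\sigma\le\sqrt\beta\le36\beta+\frac1{144}$. Hence, by \eqref{eq:contra},
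\[
\Ex fB=\Ex|B|\ge\frac{47}{144}.
\]
Because $\sum_iv_i=0$, the average of $\sin^2(\theta_{il}/2)$ over all pairs $(i,l)$ is $1/2$. So \eqref{eq:gauss} gives $\Ex B^2\le1-0.878<1/8$. For the same reason,
\[
\Ex\,B(g)g=\sqrt{\frac2\pi}\cdot\frac1n\sum_iv_i=0 .
\]
Thus $B$ is orthogonal to all linear functions, and Bessel's inequality for $f$ yields
\[
W_1\le1-\frac{(\Ex fB)^2}{\Ex B^2}\le1-8\Bigl(\frac{47}{144}\Bigr)^2<0.15 .
\]

Next, let $\xi,\eta$ be independent standard Gaussian vectors in $\R^k$, and put
\[
g_t=\cos\frac{2\pi t}3\,\xi+\sin\frac{2\pi t}3\,\eta,\qquad t=0,1,2 .
\]
These are standard Gaussian vectors with pairwise correlation $-1/2$. Since $f$ is odd and $\sum_jW_j=1$, formula \eqref{eq:hermite} gives
\[
\Ex f(g_0)f(g_1)\ge-\frac{W_1}2-\frac{1-W_1}8 .
\]
Let $\mathcal A$ be the event $f(g_0)=f(g_1)=f(g_2)=1$. Its indicator is $\prod_t(1+f(g_t))/2$, and the terms of odd degree in this product have mean zero. Therefore
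\[
\Pr(\mathcal A)=\frac{1+3\,\Ex f(g_0)f(g_1)}8\ge\frac{5-9W_1}{64}>\frac1{18}.
\]
Call an edge \emph{covered} if both of its ends lie in $i_-(x(g_t))$ for some $t$, and let $\Phi$ be the fraction of edges that are not covered. On $\mathcal A$ we have $\Phi\ge1-\sum_t\ell_-(g_t)>54\beta$. It follows that
\begin{equation}\label{eq:Phi}
\Ex\,\Phi>3\beta .
\end{equation}

We finish by bounding $\Ex\,\Phi$ from above. Put $P_i=(\ip\xi{v_i},\ip\eta{v_i})\in\R^2$. The conditions $\ip{g_t}{v_i}<0$ place $P_i$ in three open half-planes whose inner normals are $2\pi/3$ apart. Suppose that the angle between $P_i$ and $P_j$ is less than $\pi/3$. Their bisector is within $\pi/3$ of one of these normals, so the edge $\{i,j\}$ is covered.

Let $M=(P_i+P_j)/2$ and $N=(P_i-P_j)/2$. If $3|N|^2<|M|^2$, then
\[
\frac{\ip{P_i}{P_j}}{|P_i|\,|P_j|}\ge\frac{|M|^2-|N|^2}{|M|^2+|N|^2}>\frac12,
\]
so the angle is indeed less than $\pi/3$. Since $v_i+v_j\perp v_i-v_j$, the vectors $M$ and $N$ are independent centered Gaussians in the plane, with covariances $(1-\beta_{ij})I$ and $\beta_{ij}I$. Their squared lengths are independent exponential variables, and hence
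\[
\Pr\bigl(3|N|^2\ge|M|^2\bigr)=\frac{3\beta_{ij}}{3\beta_{ij}+(1-\beta_{ij})}\le3\beta_{ij}.
\]
This also holds when $\beta_{ij}$ is $0$ or $1$. Averaging over the edges gives $\Ex\,\Phi\le3\beta$, which contradicts \eqref{eq:Phi}.
\end{proof}

Combining these lemmas with the Cayley graphs of the previous section, we obtain our second theorem.

\begin{theorem}\label{thm:reg}
Let $\mathcal R$ be the set of connected regular graphs of even order $n\ge4$.
\begin{enumerate}
\item For the uncorrected method, $\sup_{G\in\mathcal R}\err(G)/|E|=1$.
\item For every $G\in\mathcal R$ and every maximizer $u^*$, there is a corrected Fiedler vector all of whose median cuts $S$ satisfy
\[
F(S)\le\frac{|E|}3+36\,\bw(G).
\]
\item Statement 2 becomes false if $1/3$ is replaced by a smaller number, whatever constant is put in place of $36$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement~1 follows from Lemma~\ref{lem:regular} and the trivial bound $\err(G)\le|E|$. Statement~2 follows from Lemmas~\ref{lem:dual} and~\ref{lem:three}.

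For statement~3, we show that $u^*=0$ is the only maximizer for $G(m,t,r)$. (That zero is an optimal correction for vertex-transitive graphs is familiar from the maximum cut problem \cite{DP}.) All entries of the complex eigenvector $z$ have modulus one. So for any $u\perp\bone$, the values of the form $L+\diag u$ at $\operatorname{Re}z$ and at $\operatorname{Im}z$ add up to $n\lambda_2$. The squared norms of these two vectors add up to $n$, and hence $\lambda(u)\le\lambda_2=\lambda(0)$.

If equality holds, both vectors are minimizers. Then $(L+\diag u-\lambda_2I)z=(\diag u)z$ is a complex multiple of $\bone$. The entries of $u$ are real, and the entries of $z$ do not lie on one line through the origin. The multiple must therefore be zero, and so $u=0$.

The corrected and uncorrected methods thus coincide on $G(d-2,1,0)$. There, every median cut of every Fiedler vector has $|E|/3$ edges, while $\bw(G)\le|E|/d$. Letting $d\to\infty$ completes the proof.
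\end{proof}

Two constants are left undetermined. We do not know whether $36$ can be replaced by $1$ in Theorem~\ref{thm:reg}, nor whether $5/216$ is the best coefficient of $n^2$ in Theorem~\ref{thm:vt}.

\begin{thebibliography}{99}

\bibitem{GJS}
Garey MR, Johnson DS, Stockmeyer L. Some simplified NP-complete graph problems. Theoret Comput Sci. 1976;1:237--267.

\bibitem{survey}
Bulu\c{c} A, Meyerhenke H, Safro I, Sanders P, Schulz C. Recent advances in graph partitioning. arXiv:1311.3144; 2013.

\bibitem{PSL}
Pothen A, Simon HD, Liou KP. Partitioning sparse matrices with eigenvectors of graphs. SIAM J Matrix Anal Appl. 1990;11(3):430--452.

\bibitem{UZ}
Urschel JC, Zikatanov LT. On the maximal error of spectral approximation of graph bisection. Linear Multilinear Algebra. 2016;64(10):1972--1979.

\bibitem{Fiedler}
Fiedler M. Algebraic connectivity of graphs. Czechoslovak Math J. 1973;23(98):298--305.

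\bibitem{ST}
Spielman DA, Teng SH. Spectral partitioning works: planar graphs and finite element meshes. In: Proc.\ 37th FOCS; 1996. p.~96--105.

\bibitem{GM}
Guattery S, Miller GL. On the quality of spectral separators. SIAM J Matrix Anal Appl. 1998;19(3):701--719.

\bibitem{GO}
Gunluk K, Oliveira T. Polynomial lower bounds on eigenvector sweeps for sparsest cut. arXiv:2612.36995; 2026.

\bibitem{FS}
Feige U, Schechtman G. On the optimality of the random hyperplane rounding technique for MAX CUT. Random Structures Algorithms. 2002;20(3):403--440.

\bibitem{GW}
Goemans MX, Williamson DP. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J ACM. 1995;42(6):1115--1145.

\bibitem{FJ}
Frieze A, Jerrum M. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. Algorithmica. 1997;18:67--81.

\bibitem{GB}
Grove LC, Benson CT. Finite reflection groups. 2nd ed. New York: Springer; 1985.

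\bibitem{DH}
Donath WE, Hoffman AJ. Lower bounds for the partitioning of graphs. IBM J Res Develop. 1973;17:420--425.

\bibitem{Boppana}
Boppana RB. Eigenvalues and graph bisection: an average-case analysis. In: Proc.\ 28th FOCS; 1987. p.~280--285.

\bibitem{SL}
Schuster MR, Li\'skiewicz M. New abilities and limitations of spectral graph bisection. In: Proc.\ ESA 2017, Article 66. arXiv:1701.01337.

\bibitem{Kalai}
Kalai G. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. Adv in Appl Math. 2002;29(3):412--426.

\bibitem{OD}
O'Donnell R. Analysis of Boolean functions. Cambridge University Press; 2014.

\bibitem{DP}
Delorme C, Poljak S. Laplacian eigenvalues and the maximum cut problem. Math Programming. 1993;62:557--574.

\end{thebibliography}
\end{document}
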